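# Independent component analysis from the contours of a density

Claude

*Autonomous unpublished manuscript*

We consider the problem of recovering the directions of independent components when the contours of their joint density are known, but the heights attached to them are not. For continuous densities vanishing at infinity we show that the contours determine the directions, unless two components are normal, or the dimension is two and the components belong to one of two explicit families. One of these families contains the logistic law. In dimension five or more a single contour is enough under a regularity condition, and the number five cannot be lowered. Hence independent component analysis remains possible when the density is distorted by an unknown monotone function, although the components may then be correlated. In this model we construct $\sqrt n$-consistent estimators of the directions. They need smoothness greater than $5/2$ in any dimension, and no moment or eigenvalue conditions.

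*Keywords:* density contours; functional equations; identifiability; independent component analysis; unknown link function

## 1. Introduction

Suppose that we observe a sample $X_1,\ldots,X_n$ from a density $p$ on $\mathbb R^d$, $d\ge2$. In independent component analysis (ICA) one takes $p=q$, where

$$q(x)=|\det(B)|\prod_{j=1}^d q_j(x^{\mathrm T}\beta_j),\tag{1}$$

$B=(\beta_1,\ldots,\beta_d)$ is a non-singular matrix with columns of unit length, and the $q_j$ are univariate densities. Samarov and Tsybakov (2004) estimate the directions $\beta_j$ by means of the matrix

$$T(p)=\mathrm E[\nabla p(X_1)\nabla^{\mathrm T}p(X_1)],$$

which equals $BCB^{\mathrm T}$ with $C$ diagonal. They deduce this identity from independence. We shall see in Section 2 that it persists when $p$ is only a monotone function of $q$, so it is really a property of the contours. This suggests a question. *Do the contours of (1) determine the directions, and if so, how many contours are needed?*

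The statistical form of the question concerns the model

$$p(x)=G\Big(\sum_{j=1}^dV_j(x^{\mathrm T}\beta_j)\Big),\tag{2}$$

in which the decreasing link $G$, the functions $V_j$ and the directions are all unknown. ICA is the case where $G$ is exponential. Model (2) also contains the elliptical and $L_p$-spherical densities with decreasing generator (Gupta and Song 1997), and all mixtures over $\gamma$ of densities proportional to $q^\gamma$.

When $q$ itself is known, the directions are identifiable if and only if at most one component is normal. This follows from the Darmois–Skitovich theorem; see Comon (1994) and Eriksson and Koivunen (2004). For contours the answer is different, because

$$\cosh(u_1+u_2)+\cosh(u_1-u_2)=2\cosh u_1\cosh u_2.\tag{3}$$

Thus two independent standard logistic variables have exactly the same contours as another pair of independent variables, whose axes are turned through $45^\circ$.

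Mesters and Zwiernik (2024) and Ribot *et al.* (2025) relax independence by prescribing zeros in cumulant tensors. The latter paper obtains generic identifiability under pairwise mean independence. These results concern uncorrelated components, and the components in (2) need not be uncorrelated. Additive functions with an unknown link and *known* axes are classical in utility theory (Debreu 1960) and in regression (Horowitz and Mammen 2007).

Two lines of work outside statistics are closer to our proofs. In web geometry, Pirio and Trépreau (2005) study local analytic relations between functions of $x$, $y$, $x\pm y$ and $v(x)+w(y)$. Identities such as (3), and their elliptic analogues, are known in that setting. For even convex $V_j$, a contour of (2) bounds a Musielak–Orlicz ball. Under further conditions on the $V_j$, Jamison *et al.* (2004) and Randrianantoanina (2004) describe norm-one projections in such spaces by functionals with at most two non-zero coordinates. The same pattern will appear below, without symmetry or convexity.

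We prove three results. First, we list all the densities (1), with continuous factors vanishing at infinity, whose contours do not determine the directions. Identity (3) turns out to be the only new obstruction. Second, we show that for regular densities one contour is always enough if and only if $d\ge5$. Third, we estimate the directions in a smooth version of (2) at the rate $n^{-1/2}$ whenever they are identifiable. Samarov and Tsybakov (2004) obtain this rate in (1) with smoothness greater than $d+3$, four moments and distinct eigenvalues. For (1), much weaker conditions are now known to suffice (Chen and Bickel 2005; 2006), but those methods rest on independence.

Section 2 discusses the model and defines the estimator. The two identification theorems are proved in Sections 3 and 4, and the rate of convergence in Section 5. Two lemmas are proved in the Appendix.

## 2. The model and the method of estimation

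All densities of the form (1) are assumed to satisfy the following condition.

**Condition 1.** *The densities $q_j$ are continuous on $\mathbb R$ and tend to zero at $\pm\infty$.*

They may be asymmetric or multimodal, and they may have zeros. By a *potential* we mean a continuous function from $\mathbb R$ to $[0,\infty]$ that has minimum $0$ and tends to $\infty$ at $\pm\infty$. Under Condition 1, $V_j=\log(\max q_j/q_j)$ is a potential. In (2) the $V_j$ are arbitrary potentials and $G$ is continuous on $[0,\infty]$. We write

$$u=B^{\mathrm T}x,\qquad V(u)=\sum_jV_j(u_j).$$

Suppose for the moment that $G$ and the $V_j$ are continuously differentiable and that $T(p)$ is finite. Then $T(p)=BCB^{\mathrm T}$, where

$$c_{jk}=|\det(B)|^{-1}\int G(V(u))\,G'(V(u))^2\,V_j'(u_j)V_k'(u_k)\,\mathrm du .$$

For $j\ne k$, integrate first over $u_j$. The integrand is the derivative of a function of $V_j(u_j)$. Its integral therefore vanishes over every interval at whose ends $V_j$ takes equal values, and such intervals exhaust the line. Hence $C$ is diagonal for every link.

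The covariance matrix has no such property. Let $\gamma$ take the values 1 and 2 with equal probabilities. Given $\gamma$, let the components of $B^{\mathrm T}X_1$ be independent with density proportional to $\exp\{-\gamma(\mathrm e^t-t-1)\}$. Then (2) holds, but the conditional mean depends on $\gamma$, so the components are positively correlated. Methods that whiten the data are thus inconsistent in (2). Nor is it enough to diagonalize versions of $T(p)$ weighted by functions of $p$: if $B=I$ and the potentials are equal, they are all multiples of the identity. We shall use a richer family of integral functionals of the gradient.

Fix $s>5/2$ and positive numbers $L_1,L_2,\ldots$. Let $\Theta$ be the set of all $\theta=(B,V_1,\ldots,V_d,G)$ such that $|\det(B)|\ge1/L_1$, $G\ge0$ and, for all $j$ and all integers $m\ge1$,

$$\|V_j\|_{C^s[-m,m]}\le L_m,\qquad V_j(t)\ge m\ \text{ for }|t|\ge L_m,$$

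$$\|G\|_{C^s[0,m]}\le L_m,\qquad G'\le-1/L_m\ \text{ on }[0,m].$$

Here $\|\cdot\|_{C^s}$ is the Hölder norm. Every density (2) with locally $C^s$ potentials and link, and with $G'<0$, belongs to such a class. Denote the right-hand side of (2) by $p_\theta$; it need not integrate to 1. By the Arzelà–Ascoli theorem, $\Theta$ is compact for locally uniform convergence. On each ball the $p_\theta$ are bounded in $C^s$, and $\theta\mapsto p_\theta$ is continuous into $C^2$.

Let $\mathcal F_m$ be the class of functions

$$x\mapsto\operatorname{div}\big[\Xi(x,\nabla p_\theta(x))\big],\qquad\theta\in\Theta,$$

where $\Xi:\mathbb R^{2d}\to\mathbb R^d$ is smooth, is supported in the ball of radius $m$, and has all derivatives of orders $0,\ldots,d+2$ bounded by 1. For a signed measure $\mu$, put $\|\mu\|_m=\sup_{f\in\mathcal F_m}|\int f\,\mathrm d\mu|$. We identify a function with the measure of which it is the density, and write $P_n$ for the empirical measure.

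**Lemma 1.** *There are constants $C_m$, depending only on $m$ and $\Theta$, such that $\|P_n\|_m\le C_m$, $\|p_\theta\|_m\le C_m$ for all $\theta\in\Theta$, and $\mathrm E\|P_n-p\|_m\le C_mn^{-1/2}$.*

The proof is given in the Appendix. Set

$$\rho(\mu)=\sum_{m\ge1}2^{-m}C_m^{-1}\|\mu\|_m .$$

The function $\theta\mapsto\rho(P_n-p_\theta)$ is continuous. Let $\hat\theta$ be the first element of a fixed dense sequence in $\Theta$ such that

$$\rho(P_n-p_{\hat\theta})\le\inf_{\theta\in\Theta}\rho(P_n-p_\theta)+n^{-1/2}.\tag{4}$$

Our estimator $\hat B=(\hat\beta_1,\ldots,\hat\beta_d)$ is the first component of $\hat\theta$.

**Remark 1.** The estimator is meant to show what is statistically possible. It uses $s$ and the $L_m$, and we do not claim that it can be computed efficiently.

## 3. Identification from all the contours

We identify a *contour* of $q$ with the set $\{q>t\}$, $0<t<\max q$. Let $\tilde q$ be a second density of the form (1), with matrix $\tilde B$. We say that $q$ and $\tilde q$ have the *same contours* if their families of contours coincide. They have the *same directions* if the columns of $B$ and $\tilde B$ agree up to order and sign.

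**Theorem 1.** *Let $q$ satisfy Condition 1. There exists $\tilde q$ satisfying Condition 1, with the same contours as $q$ but not the same directions, if and only if one of the following holds:*

(a) *at least two of the $q_j$ are normal;*

(b) *$d=2$ and, after a change of location and scale in each component, $q_1=q_2$ is proportional to $\exp(-\lambda\cosh t)$ or to $(\cosh t)^{-\lambda}$, for some $\lambda>0$.*

*In all other cases, every $\tilde q$ with the same contours is proportional to a power of $q$.*

The second family in (b) contains the hyperbolic secant ($\lambda=1$) and logistic ($\lambda=2$) densities, which are standard working models in ICA.

We need some notation. Let $W_k$ be the potentials of $\tilde q$, and put $y=\tilde B^{\mathrm T}x=Au$. Denote the rows of $A$ by $a_k^{\mathrm T}$ and the columns of $A^{-1}$ by $b_k$, so that

$$a_k^{\mathrm T}b_l=\delta_{kl}.\tag{5}$$

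Let $R_k$ and $S_k$ be the sets of indices of the non-zero entries of $a_k$ and $b_k$, respectively. Put $W(u)=\sum_kW_k(a_k^{\mathrm T}u)$, and let $e_1,\ldots,e_d$ be the standard basis. We place the origin at a global maximum of $\tilde q$. Then $W_k(0)=0$ for all $k$, and

$$W(u+tb_k)=W(u)+W_k(t)\ge W(u),\qquad u\in a_k^\perp,\ t\in\mathbb R.\tag{6}$$

When $k$ is fixed we omit it, and $a_j,b_j$ then denote the entries of $a,b$.

The proof of Theorem 1 uses three lemmas.

**Lemma 2.** *Call $k$ simple if $R_k=S_k$ and $|R_k|\le2$. If $k$ and $l$ are simple, then $R_k$ and $R_l$ are equal or disjoint. If all $k$ are simple, then after reordering $A$ is block diagonal, with blocks of order 1 or 2 that have no zero entries.*

**Proof.** If $k\ne l$ and $R_k\cap R_l$ has exactly one element, then $a_k^{\mathrm T}b_l\neq0$, contrary to (5). This gives the first assertion. The second follows because $A$ is non-singular. □

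**Lemma 3.** *Split $u$ into blocks $z_1,\ldots,z_m$. Let $F_i$ and $\tilde F_i$ be continuous $[0,\infty]$-valued functions of $z_i$ that have minimum $0$ and tend to $\infty$ at infinity.*

(i) *If $m\ge2$ and $\sum F_i=H(\sum\tilde F_i)$, where $H$ is an increasing homeomorphism of $[0,\infty]$, then $H$ is linear.*

(ii) *If $m\ge3$ and $\{\sum F_i<1\}=\{\sum\tilde F_i<1\}$, then $\tilde F_i=F_i$ on $\{F_i<1\}$.*

**Proof.** This is the usual uniqueness argument for additive representations. In (i), fixing all blocks but one at a common zero of the two sums gives $F_i=H(\tilde F_i)$. Hence $H(v+w)=H(v)+H(w)$, and $H$ is linear.

In (ii), the section of the set at a given $z_i$ is a strictly decreasing function of $\min(F_i(z_i),1)$, and also of $\min(\tilde F_i(z_i),1)$. Thus $\min(\tilde F_i,1)=h_i(\min(F_i,1))$ for an increasing homeomorphism $h_i$ of $[0,1]$. On $[0,1]^m$ the inequalities $\sum v_i<1$ and $\sum h_i(v_i)<1$ are equivalent. By continuity,

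$$h_1(v)+h_2(w)=1-h_3(1-v-w),\qquad v,w\ge0,\ v+w\le1.$$

It follows that $h_1(v)+h_2(w)=h_1(v+w)=h_2(v+w)$. So $h_1$ is additive, and is therefore the identity. The same applies to each $h_i$. □

**Lemma 4.** *Let $d=2$, let $A$ have no zero entries, and let the potentials $V_1,V_2,W_1,W_2$ be finite and vanish at $0$. Suppose that $V=H(W)$ for an increasing homeomorphism $H$ of $[0,\infty)$. Then either $V_1$ and $V_2$ are quadratic, or $H$ is non-linear and, after rescaling $u_1$ and $u_2$, $V_1=V_2$ is a multiple of $\cosh t-1$ or of $\log\cosh t$.*

Lemma 4 is proved in the Appendix.

**Proof of Theorem 1.** In case (a), rotate a standardized pair of normal components. In case (b), use (3). This proves the existence of $\tilde q$.

Conversely, let $q$ and $\tilde q$ have the same contours, and suppose that (a) fails. The functions $V$ and $W$ order the points of $\mathbb R^d$ in the same way, and each has range $[0,\infty)$ or $[0,\infty]$. Hence $V=H(W)$ for an increasing homeomorphism $H$ of $[0,\infty]$. In particular, $V_j(0)=0$ for all $j$. We show that every $k$ is simple.

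Suppose first that $|R_k|=1$, say $a_k=\alpha e_j$. The set $Z=\{u:u_j=0,\ V(u)=0\}$ is compact and non-empty. For small $t$, the minimizers of $V$ on the hyperplane $\{u_j=t\}$ form the set $Z+te_j$, and those of $W$ form the set $Z+t\alpha b_k$. The two sets coincide, so $e_j=\alpha b_k$ and $k$ is simple. By (5), $j\notin R_l\cup S_l$ for $l\ne k$.

This takes care of infinite values. The connected component of $\{V<\infty\}$ containing $0$ is a product of intervals both in the coordinates $u$ and in the coordinates $y$. If $V_j$ takes the value $\infty$, this polyhedron has a facet with normal $e_j$, so $e_j$ is parallel to some $a_k$. Similarly, if $W_k$ takes the value $\infty$, then $a_k$ is parallel to some $e_j$. Consequently, when $|R_k|\ge2$, the potentials $W_k$ and $V_j$, $j\in R_k\cup S_k$, are finite.

Now fix $k$ with $|R|\ge2$. Let $D=R\cup S$, and let $N$ be the space of vectors in $a^\perp$ supported in $D$. By (6),

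$$\sum_{j\in D}[V_j(u_j+tb_j)-V_j(u_j)]\ge0,\qquad u\in N,\ t\in\mathbb R.$$

Let $\xi$ be a random vector in $N$ with a smooth density supported in the ball of radius $\varepsilon$. No coordinate $u_j$, $j\in D$, vanishes identically on $N$. Hence $V_j^\varepsilon(t)=\mathrm EV_j(t+\xi_j)$ is smooth. These functions satisfy the same inequality, and so $\sum_{j\in D} b_j(V_j^\varepsilon)'(u_j)=0$ on $N$. The gradient of this sum is then normal to $N$, that is,

$$b_j(V_j^\varepsilon)''(u_j)=\alpha(u)a_j,\qquad j\in D,\ u\in N,\tag{7}$$

for some scalar $\alpha(u)$.

No $V_j^\varepsilon$ is affine, since it tends to $+\infty$ at both ends. Therefore (7) gives $S\subset R$. An index in $R\setminus S$ would force $\alpha\equiv0$, so $S=R$. If $|R|\ge3$, any two coordinates in $R$ vary independently on $N$, and (7) shows that each $(V_j^\varepsilon)''$, $j\in R$, is constant. Letting $\varepsilon\to0$, we obtain three normal components, which is excluded. Thus $k$ is simple.

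By Lemma 2, $A$ is block diagonal. Suppose that it has a block of order 2. Set the other coordinates equal to zero and apply Lemma 4. Since (a) fails, $H$ is non-linear and the two components are as described in (b). By Lemma 3(i) there is no other block, so $d=2$ and (b) holds. If all blocks have order 1, the directions are the same and $H$ is linear by Lemma 3(i). Then $\tilde q$ is proportional to a power of $q$. □

## 4. Identification from a single contour

We now impose a regularity condition on $q$. No such condition is imposed on $\tilde q$.

**Condition 2.** *Each $V_j$ is three times continuously differentiable where it is finite. None of the $V_j$ is affine on an interval, and at most one of them is quadratic on some interval.*

If each $q_j$ is positive and analytic on an open interval and zero outside it, Condition 2 says only that at most one component is normal.

**Theorem 2.** *Let $d\ge5$. Assume that $q$ satisfies Conditions 1 and 2, and that $\tilde q$ satisfies Condition 1. If $q$ and $\tilde q$ have one contour $K$ in common, then they have the same directions, and $\tilde q$ is proportional to a power of $q$ on $K$. For each of $d=2,3,4$, the conclusion about the directions can fail.*

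**Proof.** We begin with the counterexamples. Put

$$\cos_+t=\begin{cases}\cos t,&|t|\le\pi/2,\\0,&|t|>\pi/2,\end{cases}\qquad
\varphi(t)=\begin{cases}2\cos t,&|t|\le\pi/2,\\ \pi/2-|t|,&|t|>\pi/2.\end{cases}$$

Let $y_{1,2}=u_1\pm u_2$ and $y_{3,4}=u_3\pm u_4$. Then

$$\Big\{\frac{\cos_+u_3\,\cos_+u_4}{\cosh u_1\cosh u_2}>\frac12\Big\}=\{\cosh y_1+\cosh y_2-\varphi(y_3)-\varphi(y_4)<0\}.$$

Indeed, each inequality forces $|y_3|,|y_4|<\pi/2$, and there the two are equivalent by (3) and its trigonometric analogue. The left-hand side is a contour of a density satisfying Conditions 1 and 2. The right-hand side is a contour of a product density in the coordinates $y$. This settles $d=4$. The sections $u_4=0$ and $u_3=u_4=0$ settle $d=3$ and $d=2$.

Now let $d\ge5$, and write $K=\{V<c\}=\{W<\tilde c\}$ with $0<c,\tilde c<\infty$. This set is open and bounded, and it contains $0$. Put

$$\Gamma=\{u:V(u)=c,\ \nabla V(u)\ne0\},\qquad M_k=\Gamma\cap a_k^\perp .$$

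We shall use the following fact twice.

(F) *Every affine subspace of dimension at least 2 that meets $K$ also meets $\Gamma$.*

To see this, choose a coordinate $u_i$ that is not constant on the subspace. By Condition 2, the subspace contains a point of $K$ with $V_i'(u_i)\ne0$. Move from this point within the subspace, along a line on which $u_i$ is constant, until $V=c$.

Fix $k$. If $u\in a^\perp$ and $V(u)=c$, then $u\notin K$. By (6) the whole line $u+tb$ lies outside $K$, so $V$ is minimized on this line at $u$. Thus

$$\sum_jb_jV_j'(u_j)=0\qquad\text{if }u\in a^\perp,\ V(u)=c.\tag{8}$$

Since $a^{\mathrm T}b=1$, the vectors $a$ and $\nabla V$ are linearly independent on $M$. So $M$ is a $C^3$ manifold of dimension $d-2$, and these two vectors span its normal space. The gradient of the left-hand side of (8) is normal to $M$. Hence there are $C^1$ functions $\alpha,\tau$ on $M$ such that

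$$b_jV_j''(u_j)=\alpha(u)a_j+\tau(u)V_j'(u_j),\qquad j=1,\ldots,d,\ u\in M.\tag{9}$$

Put $\omega_j=(a_j,V_j'(u_j))$. These vectors span $\mathbb R^2$ at every point of $M$. If the $\omega_i$ with $i\notin J$ already span $\mathbb R^2$, then the differentials $\mathrm du_j$, $j\in J$, are linearly independent on $M$. The coordinates $u_j$, $j\in J$, then vary independently near the point, and we call them *free*.

*Step 1: $S\subset R$.* Suppose that $l\in S\setminus R$, and let $t_0$ minimize $V_l$. The affine subspace $\{u\in a^\perp:u_l=t_0\}$ contains $t_0e_l$, which lies in $K$. By (F) it contains a point of $M$. At this point $\omega_l=0$, so $u_l$ is free. Now (9) gives $|V_l''(t)|\le C|V_l'(t)|$ near $t_0$. Since $V_l'(t_0)=0$, Gronwall's inequality shows that $V_l$ is constant near $t_0$. This contradicts Condition 2.

*Step 2: if $|R|<d$, then $k$ is simple.* For $|R|=1$ this follows from Step 1, so let $|R|\ge2$. Take $l\notin R$; then $b_l=0$. Any point of $K\cap a^\perp$ can be moved to $\{V=c\}$ by changing $u_l$ alone. This affects neither $a^{\mathrm T}u$ nor the sum in (8). The sum therefore vanishes throughout $K\cap a^\perp$, and on this set $(b_jV_j''(u_j))_{j\le d}$ is a multiple of $a$.

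We now argue as after (7). An index in $R\setminus S$ would make the $V_j$, $j\in S$, affine near $0$. If $|R|\ge3$, all the $V_j''$, $j\in R$, would be constant near $0$. Both are excluded by Condition 2.

*Step 3: if $|R|=d$, then $|S|=d$, and at every $u\in M$ the vector $b$ is proportional to $(V_j''(u_j)/V_j'''(u_j))_{j\le d}$.* Let $M'$ be the set of points of $M$ at which no two of the $\omega_j$ are parallel. We claim that $M'$ is dense. Otherwise one pair, say $\omega_1,\omega_2$, is parallel throughout a non-empty open set $O\subset M$. Thus

$$V_1'(u_1)/a_1=V_2'(u_2)/a_2\qquad\text{on }O.$$

If $\omega_3,\ldots,\omega_d$ span $\mathbb R^2$ somewhere in $O$, then $u_1,u_2$ are free there, and $V_1$ is affine on an interval. If not, $\omega_3,\ldots,\omega_d$ are parallel throughout $O$, and $\omega_1,\omega_5$ span $\mathbb R^2$. Then $u_3,u_4$ are free and $V_3'(u_3)/a_3=V_4'(u_4)/a_4$, so $V_3$ is affine on an interval. This proves the claim.

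Differentiating (9) along $M$, we get

$$a_j\,\mathrm d\alpha+V_j'\,\mathrm d\tau=(b_jV_j'''-\tau V_j'')\,\mathrm du_j,\qquad j=1,\ldots,d.$$

The left-hand sides span a space of dimension at most 2. Because $d\ge5$, any three coordinates are free on $M'$. So at each point of $M'$ at most two right-hand sides are non-zero. Any two of the remaining equations give $\mathrm d\alpha=\mathrm d\tau=0$. By continuity, $\alpha$ and $\tau$ are locally constant on all of $M$.

Fix $u\in M$ and a connected neighbourhood of $u$ in $M$. The neighbourhood meets $M'$, so its $j$th coordinate ranges over a non-degenerate interval containing $u_j$. On this interval (9) is a differential equation with constant coefficients. If $\tau=\alpha=0$, the $V_j$ with $j\in S$ are affine there. If $\tau=0$ and $\alpha\ne0$, all the $V_j$ are quadratic there. Hence $\tau\ne0$. Then $b_j\neq0$ for every $j$, since otherwise $V_j'$ would be constant. Finally, $b_jV_j'''=\tau V_j''$, so $V_j''$ is a non-zero multiple of an exponential function on the interval. Therefore $b_j=\tau V_j''(u_j)/V_j'''(u_j)$.

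*Step 4: every $k$ is simple.* Suppose that $|R_k|=|R_l|=d$ with $k\ne l$. Applying (F) to $a_k^\perp\cap a_l^\perp$, we find a point of $M_k\cap M_l$. By Step 3, $b_k$ and $b_l$ are parallel, which is impossible.

Suppose next that $|R_k|=d$ for exactly one $k$. Every $l\ne k$ is simple by Step 2. Also $a_l$ is orthogonal to $b_k$, which has no zero entries. So $R_l$ has exactly two elements, and it determines $a_l$ up to a factor. By Lemma 2 these $d-1$ pairs are disjoint. This gives $2(d-1)\le d$, which is false.

*Step 5: conclusion.* By Lemma 2, $A$ is block diagonal, and it has at least three blocks because $d\ge5$. Apply Lemma 3(ii) to $V/c$ and $W/\tilde c$. If there were a block of order 2, we would have

$$W_1(y_1)+W_2(y_2)=(\tilde c/c)\,[V_1(u_1)+V_2(u_2)]$$

on a non-empty open set. The mixed derivative of the right-hand side in $y_1,y_2$ would vanish there. This derivative is a linear combination of $V_1''(u_1)$ and $V_2''(u_2)$ with non-zero coefficients. Both would be constant on intervals, contrary to Condition 2. So all blocks have order 1, and $W=(\tilde c/c)V$ on $K$. □

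**Remark 2.** Integrability of the $q_j$ was not used, so both theorems hold for arbitrary potentials. Theorem 1 therefore gives the exact condition for identifiability in (2) with strictly decreasing links. Theorem 2 allows the links to be merely non-increasing, with flat parts or bounded support. Indeed, for $0<v<\max p$ the set $\{p>v\}$ is a common contour of any two representations of $p$.

**Remark 3.** For $d=3,4$, all the contours suffice and one does not. We do not know whether two suffice under Condition 2.

## 5. Root-$n$ consistency of the estimators $\hat\beta_j$

Let $\delta(\hat B,B)$ be the minimum of $\max_j\|\hat\beta_{\pi(j)}\pm\beta_j\|$ over all permutations $\pi$ and all choices of signs.

**Condition 3.** *We have $p=p_\theta$ for some $\theta\in\Theta$, and the functions $\exp(-V_j)$ are not proportional to densities as in* (a) *or* (b) *of Theorem 1.*

The second requirement cannot be dropped. In cases (a) and (b) the same density has representations with different directions, and these lie in $\Theta$ when the $L_m$ are large enough.

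**Theorem 3.** *Assume Condition 3, with $s>5/2$ and any $d\ge2$. Then there is a constant $C$, depending on $p$ and $\Theta$, such that for all $n$*

$$\mathrm E\,\delta(\hat B,B)\le Cn^{-1/2}.$$

The proof rests on a Lipschitz form of Theorem 1.

**Lemma 5.** *Under Condition 3 there is a constant $C$ such that $\delta(B',B)\le C\rho(p_{\theta'}-p)$ for every $\theta'\in\Theta$ with matrix $B'$.*

**Proof.** Let $\Xi(x,z)$ be smooth and vanish for $x$ outside a ball. The gradients of the functions $p_{\theta''}$, $\theta''\in\Theta$, are uniformly bounded on this ball, so we may cut $\Xi$ off for large $z$. Integration by parts gives

$$\Big|\int\Xi(x,\nabla p_{\theta''})^{\mathrm T}\,\nabla(p_{\theta'}-p)\,\mathrm dx\Big|\le C\rho(p_{\theta'}-p),\qquad\theta',\theta''\in\Theta.\tag{10}$$

The constant depends on $\Xi$ only through the ball and local bounds on its derivatives. Take $\Xi=\zeta(x)z$ with a cut-off function $\zeta\ge0$, and subtract the cases $\theta''=\theta'$ and $\theta''=\theta$. For every compact set $Q$ we obtain

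$$\int_Q\|\nabla(p_{\theta'}-p)\|^2\,\mathrm dx\le C_Q\,\rho(p_{\theta'}-p).\tag{11}$$

Suppose that the lemma is false. Then there are $\theta_\nu\in\Theta$, with matrices $B_\nu$ and functions $p_\nu$, such that

$$\delta(B_\nu,B)>0,\qquad\rho_\nu:=\rho(p_\nu-p)=o(\delta(B_\nu,B)).$$

By compactness we may assume that $\theta_\nu\to\theta^*$. Since $\rho_\nu\to0$, (11) shows that $p_{\theta^*}-p$ is constant. Hence $\nabla p_\nu\to\nabla p$ locally uniformly. Both links are strictly decreasing, so by Theorem 1 and Remark 2, $\theta^*$ and $\theta$ have the same directions. After relabelling and changing signs, $B_\nu\to B$.

We now work in the coordinates $u=B^{\mathrm T}x$, which only changes the constants in (10) and (11). Write $B_\nu^{\mathrm T}x=A_\nu u$. Rescale the columns of $A_\nu^{-1}$ to obtain a matrix $I+\Delta_\nu$, where $\Delta_\nu$ has zero diagonal. Then $\Delta_\nu\to0$. The columns of $B_\nu$ are the normalized columns of $B(I+\Delta_\nu)^{-\mathrm T}$, so $\delta(B_\nu,B)\le C\|\Delta_\nu\|$.

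We use a weak form of the classical criterion of de Saint-Robert for a function to be a function of a sum. Fix $j\ne k$ and a smooth function $\chi$ with compact support in $\{u:V_j'(u_j)V_k'(u_k)\ne0\}$. Let $D_j$ denote differentiation along the $j$th column of $I+\Delta$, and put

$$\Psi(\Delta,f)=\int\log\Big|\frac{D_jf}{D_kf}\Big|\;D_jD_k\chi\,\mathrm du .$$

For $\Delta$ near $0$, and $f=p$ or $f=p_\nu$ with $\nu$ large, $D_jf$ and $D_kf$ are bounded away from zero on the support of $\chi$.

For $(\Delta,f)=(\Delta_\nu,p_\nu)$ the derivative of the link cancels in the ratio. The logarithm is then a function of $(A_\nu u)_j$ plus a function of $(A_\nu u)_k$. The first is constant in the direction of $D_k$, and the second in the direction of $D_j$. Hence $\Psi(\Delta_\nu,p_\nu)=0$, and likewise $\Psi(0,p)=0$.

After modifying $\log|\cdot|$ near zero, we may regard the integrand as a smooth function of $(\Delta,u,\nabla f)$. Expand it in $\nabla f$ around $\nabla p$. The linear term is bounded by (10) and the remainder by (11). Therefore

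$$|\Psi(\Delta_\nu,p)|=|\Psi(\Delta_\nu,p)-\Psi(\Delta_\nu,p_\nu)|\le C\rho_\nu=o(\|\Delta_\nu\|).$$

Let $\Lambda$ be a limit point of $\Delta_\nu/\|\Delta_\nu\|$. It is non-zero and has zero diagonal. For all $j,k,\chi$, the derivative of $\Psi(\cdot,p)$ at $0$ in the direction $\Lambda$ vanishes.

Choose $j,k$ with $\mu:=\Lambda_{jk}\ne0$, and put $\eta=\Lambda_{kj}$, $\phi=V_j'$, $\psi=V_k'$. In the derivative, every term involving a third index integrates to zero, because $\chi$ is differentiated in a variable on which the other factor does not depend. What remains is

$$\int\Big[\Big(\eta\frac{\psi(u_k)}{\phi(u_j)}-\mu\frac{\phi(u_j)}{\psi(u_k)}\Big)\partial_j\partial_k\chi+\mu\log|\phi(u_j)|\,\partial_j^2\chi-\eta\log|\psi(u_k)|\,\partial_k^2\chi\Big]\mathrm du=0.$$

Thus, in the sense of distributions on $\{\phi\ne0\}\times\{\psi\ne0\}$,

$$\phi'(t)\psi'(v)\Big(\frac{\mu}{\psi(v)^2}-\frac{\eta}{\phi(t)^2}\Big)=\eta(\log|\psi|)''(v)-\mu(\log|\phi|)''(t).\tag{12}$$

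The left-hand side is continuous. Testing against products shows that each term on the right is continuous too, so (12) holds pointwise.

The function $\psi$ has a zero and is not identically zero. Near a finite endpoint of a component of $\{\psi\ne0\}$, the function $\psi'/\psi^2=-(1/\psi)'$ is unbounded, whereas $\psi'$ is bounded. Subtracting (12) at two values $t_1,t_2$ and letting $v$ approach this endpoint, we obtain $\phi'(t_1)=\phi'(t_2)$. So $\phi'$ is constant on $\{\phi\neq0\}$. The constant is non-zero, because $\phi$ vanishes at an endpoint of a component. That endpoint is then a simple zero, and $\phi$ is affine on both sides of it. Hence $V_j$ is quadratic.

If $\eta\ne0$, the same argument shows that $V_k$ is quadratic, contrary to Condition 3. If $\eta=0$, then (12) shows that $\psi'/\psi^2$ is constant, although it is unbounded. This contradiction proves the lemma. □

**Proof of Theorem 3.** By (4), $\rho(p_{\hat\theta}-p)\le2\rho(P_n-p)+n^{-1/2}$. By Lemma 1, the expectation of the right-hand side is at most $3n^{-1/2}$. It remains to apply Lemma 5. □

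## Appendix. Proofs of Lemmas 1 and 4

**Proof of Lemma 1.** We use two standard facts (van der Vaart and Wellner 1996, Theorems 2.7.1 and 2.14.1). A bounded subset of $C^r$ on a ball of $\mathbb R^k$ has $\varepsilon$-entropy $O(\varepsilon^{-k/r})$ in the supremum norm. If a uniformly bounded class has supremum-norm entropy $O(\varepsilon^{-\kappa})$ with $\kappa<2$, then the expected supremum of $|\int f\,\mathrm d(P_n-P)|$ over the class is $O(n^{-1/2})$, uniformly in $P$.

On the ball of radius $m$, $p_\theta$ depends in a Lipschitz way, for the supremum norm, on $B$ and on the restrictions of $V_j$ and $G$ to fixed intervals. So $\{p_\theta\}$ has entropy $O(\varepsilon^{-1/s})$ there. By the interpolation inequality

$$\|h\|_{C^2}\le C\|h\|_\infty^{1-2/s}\|h\|_{C^s}^{2/s},$$

its entropy in $C^2$ is $O(\varepsilon^{-1/(s-2)})$. The maps $\Xi$ and their first derivatives are bounded in $C^{d+1}$ on a ball of $\mathbb R^{2d}$. Their entropy in $C^1$ is therefore $O(\varepsilon^{-2d/(d+1)})$.

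By the chain rule, $\operatorname{div}[\Xi(x,\nabla p_\theta)]$ is uniformly bounded, and it is Lipschitz in $(\Xi,p_\theta)\in C^1\times C^2$ on these sets. Both entropy exponents are less than 2, the first because $s>5/2$. This gives the bound on the expectation. The other two bounds hold because the functions in $\mathcal F_m$ are uniformly bounded and supported in a fixed ball. □

**Proof of Lemma 4.** The hypotheses are unchanged if we exchange the two indices, or exchange $V$ and $W$. A regularity property proved for one of the four potentials therefore holds for all of them. Rescale the variables so that

$$y_1=u_1+u_2,\qquad y_2=u_1-ru_2,\qquad r\ne0.$$

*Convexity.* Suppose that continuous functions $F_1,F_2$ vanish at $0$ and satisfy

$$F_1(t+h)+F_2(t-rh)\ge F_1(t)+F_2(t)\qquad\text{for all }t,h.\tag{13}$$

Smoothing in $t$ and differentiating at $h=0$, we find that $F_1=rF_2$.

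We have $V(t,h)\ge V(t,0)$ and $V(h,t)\ge V(0,t)$, and hence the same inequalities for $W$. The first is (13) for $W_1,W_2$. The second is (13) for $W_1$ and $W_2(-r\,\cdot)$, with $1/r$ in place of $r$. Writing $w=W_1$, we obtain

$$W_2=w/r,\qquad w(-rt)=r^2w(t).\tag{14}$$

In particular $r>0$. Now (13) is Jensen's inequality for $w$ with the fixed weights $r/(1+r)$ and $1/(1+r)$. Since $w$ is continuous, it is convex. Thus all four potentials are convex.

The set $\{V=0\}$ is a product of compact intervals in both coordinate systems. As $A$ has no zero entries, it is a single point. So the potentials vanish only at $0$, and elsewhere their one-sided derivatives are non-zero.

*Differentiability.* Since $V_1(t)=H((1+1/r)w(t))$, the function $H$ is differentiable outside a countable set. Given $u_1$, the map

$$u_2\mapsto W(u)=H^{-1}(V_1(u_1)+V_2(u_2))$$

is at most two-to-one. We can therefore choose $u_2\neq0$ so that $w$ is differentiable at $y_1$ and $y_2$, and $H$ is differentiable at $W(u)$. Then $V_1$ is differentiable at $u_1$. Thus all four potentials are differentiable. Being convex, they are $C^1$, and consequently $H$ is $C^1$ on $(0,\infty)$.

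Put $f_j=V_j'$ and $g=w'$. Differentiating $V=H(W)$ in $u_1$ and in $u_2$, we get

$$f_1(u_1)=f_2(u_2)\,\frac{g(u_1+u_2)+g(u_1-ru_2)/r}{g(u_1+u_2)-g(u_1-ru_2)},\qquad u_2\ne0.\tag{15}$$

The denominator is non-zero because $f_2(u_2)\neq0$. The monotone function $g$ is differentiable almost everywhere. Choosing $u_2$ suitably in (15), we see that $f_1$ is differentiable at every point. The same then holds for $f_2$ and $g$.

*The case $r\ne1$.* By (14), $g(r^2t)=r^2g(t)$. Since $g$ is differentiable at $0$, it is linear. By (15), $f_1$ and $f_2$ are linear too, so $V_1$ and $V_2$ are quadratic.

*The case $r=1$.* Here $w$ is even and $V_1=V_2=H(2w)$. With $f=f_1=f_2$, which is odd, (15) becomes

$$f(t)[g(t+h)-g(t-h)]=f(h)[g(t+h)+g(t-h)].\tag{16}$$

Dividing by $2h$ and letting $h\to0$ gives $fg'=f'(0)g$. As $g$ is not constant, $f'(0)>0$. Multiplying $V$ by a constant, we may assume that

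$$fg'=g.\tag{17}$$

If $f$ and $g$ are $C^m$ away from $0$, then $g$ is $C^{m+1}$ away from $0$ by (17). Then $f$ is $C^{m+1}$ on $\mathbb R$, by (15) with $u_2>|u_1|$. By induction, $f$ is smooth on $\mathbb R$ and $g$ is smooth on $(0,\infty)$, where $g,g'>0$.

For $t>0$, compare the coefficients of $h^3$ in (16). With $\kappa=f'''(0)$ we obtain $fg'''=\kappa g+3g''$. By (17),

$$gg'''=\kappa gg'+3g'g''.$$

This says that $(g''+\kappa g/2)/g^3$ is constant. Integrating once more, we get $g'^2=P(g^2)$ for a polynomial $P$ of degree at most 2. Hence

$$t=\int_0^{g(t)}\frac{\mathrm dz}{\sqrt{P(z^2)}}\qquad\text{for all }t>0.$$

The integral converges at $0$, so $P(0)>0$. It diverges at $g_\infty=\lim_{t\to\infty}g(t)$. If $g_\infty=\infty$, then $P$ has degree at most 1, and $g$ is a multiple of $t$ or of $\sinh\sigma t$, for some $\sigma>0$. If $g_\infty<\infty$, then $P$ has a double root at $g_\infty^2$, and $g$ is a multiple of $\tanh\sigma t$.

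By (17), $f$ is respectively

$$t,\qquad\sigma^{-1}\tanh\sigma t,\qquad(2\sigma)^{-1}\sinh2\sigma t .$$

These give the three forms of $V_1=V_2$ in the lemma. In the last two cases $H'(2w)=f/(2g)=1/(2g')$ is not constant, so $H$ is non-linear. □
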